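# How Many Subgroups Can Be Balanced? A Sharp Threshold for Subgroup Discovery Under Direct Bias Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based subgroup discovery selects $R$ subgroups together with nonnegative weights that balance $B$ basis functions inside each one. We determine how large $RB$ can be. For $n$ i.i.d. units with propensity score $\pi$, let $\kappa=2\,\mathbb E\min\{\pi(X),1-\pi(X)\}$, and suppose that $R,B\to\infty$ with $RB/n\to\gamma$. If $\gamma<\kappa$, then for every basis, exact balance is feasible with probability tending to one. If $\gamma>\kappa$ and $X$ is atomless, a polynomial basis makes it infeasible. For that basis we also find the exact threshold at every fixed $R$. The main step is a packing theorem that is uniform in the dimension: any $n$ vectors in $\mathbb R^d$, given independent uniform signs, contain with high probability $(1-O((d/n)^{1/6}))\,n/(d+1)$ disjoint subsets whose convex hulls contain the origin. Finally, balance does not prevent overfitting anywhere below the threshold. With Gaussian noise and no treatment effect, there are exactly balanced, fair and stably weighted solutions in which every subgroup reports an effect of constant size.

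## 1 Introduction

### 1.1 Subgroup Discovery and Covariate Balance

A weighted comparison within a subgroup is credible only if its treated and control units have similar covariates. Balancing methods impose this as a constraint (Zubizarreta, 2015; Yang et al., 2021). The paper *Uncovering Treatment-Responsive Subgroups Under Direct Bias Control*, cited below as DBC, makes subgroup membership a decision variable too. Its program maximizes the separation between estimated subgroup effects, subject to balance, fairness and size constraints.

The guarantees in DBC concern feasible points of this program, and they cover richer outcome models as the basis grows. Two questions therefore determine how far they can be taken. How many functions can be balanced, in how many subgroups? And can a large enough basis shrink the feasible set so far that all its points give accurate estimates?

### 1.2 Balance and Random Convex Hulls

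Exact balance means that certain signed feature vectors contain the origin in their convex hull. For one group, symmetric signs and vectors in general position in $\mathbb R^d$, this takes about $2d$ units (Wendel, 1962; Cover, 1965). Candès & Sur (2020) and Hayakawa et al. (2023) treat one group under asymmetric laws. De Loera & Hogan (2020) treat many groups, allocated independently of the data, so Wendel's cost of $2d$ applies to each.

When the groups may be chosen, the only obvious obstruction is that each needs $d+1$ units. Tverberg's theorem (1966) achieves this count, but it does not prescribe the common point of the hulls, and balance requires the origin. Partitions around the origin are called Birch partitions. Hell (2008) bounds their number when one exists. The standard existence argument removes one simplex at a time, losing up to $d$ units of halfspace depth per step, and it stops at about $n/(2d)$ groups. The classical hypergraph nibble (Frankl & Rödl, 1985) produces near-perfect packings, but for fixed edge size. To our knowledge, no distribution-free result has approached $n/(d+1)$ groups when $d$ is proportional to $n$.

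**Contribution.** We prove such a packing theorem for arbitrary vectors with independent uniform signs (Theorem 4.1). It shows that, as $R,B\to\infty$, the program is feasible for every basis when $RB/n$ stays below $\kappa$. This remains true under equal subgroup sizes and statistical parity, up to rounding (Theorem 4.3). For atomless covariates, a polynomial example shows that $\kappa$ cannot be increased, and we solve that example for each fixed $R$ (Theorem 4.4). In a 1:1 trial with features in general position, choosing the subgroups thus asymptotically doubles the Wendel–Cover capacity. Last, under a Gaussian null model, the worst error over the feasible set stays bounded away from zero at every ratio below $\kappa$ (Theorem 4.5).

## 2 Framework

### 2.1 Motivating Illustration

Order twelve units by a scalar covariate, and suppose that their treatments read
$$1\,1\,0\,0\,1\,1\,0\,0\,1\,1\,0\,0 .$$
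A set of units can balance all polynomials of degree at most $B$ exactly when it contains an alternating subsequence of length $B+2$ (Appendix C). The whole sample can balance degree four. Its left and right halves can balance only degree one. However, the odd positions and the even positions both read $101010$, so each can still balance degree four. A well-chosen second subgroup uses the units that the first one had to discard.

### 2.2 Problem and Setup

Let $(X_i,A_i,Y_i)$, $i\le n$, be i.i.d., with Euclidean covariates $X$, binary treatment $A$ and scalar outcome $Y$. The binary sensitive feature $F$ is a coordinate of $X$ and takes both values with positive probability. We assume $\pi(X)=\mathbb P(A=1\mid X)\in(0,1)$, and write
$$s_i=2A_i-1,\qquad \kappa=2\,\mathbb E\min\{\pi(X),1-\pi(X)\}.$$
A *basis* is any list of real functions $\phi_1,\dots,\phi_B$. It may depend on $n$ and on $X_1,\dots,X_n$, as kernel bases do, but not on treatments or outcomes. In asymptotic statements the law of a unit is fixed.

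**Constraints.** The DBC program chooses a partition $S_1,\dots,S_R$ of the units and weights $w_i\ge0$ such that, for every $r$,
$$\sum_{i\in S_r}A_iw_i=\sum_{i\in S_r}(1-A_i)w_i=1,\qquad \max_{j\le B}\Big|\sum_{i\in S_r}s_iw_i\phi_j(X_i)\Big|\le\delta. \tag{1}$$
We call $(S,w)$ *exactly balanced* if (1) holds with $\delta=0$. Such a pair satisfies (1) for every $\delta\ge0$.

**Fairness and size.** The program also requires $n_{\min}$ units of each arm in each subgroup, and it may require statistical parity up to a tolerance $\delta'$. Let $n_{af}$ count the units in the *cell* $\{A=a,F=f\}$. We call a partition *equitable* if every subgroup contains $\lfloor n_{af}/R\rfloor$ or $\lceil n_{af}/R\rceil$ units from every cell. An equitable partition meets both requirements whenever
$$\delta'\ge\sum_f\frac{2}{n_{0f}+n_{1f}},\qquad n_{\min}\le\min_a\frac{n_{a0}+n_{a1}}R-2. \tag{2}$$

**Objective.** With $\widehat\tau_r=\sum_{i\in S_r}s_iw_iY_i$, the program maximizes $\widehat D_{\rm sep}-\lambda\sum_iw_i^2$. Here $\widehat D_{\rm sep}=\sum_{r\ne r'}|\widehat\tau_r-\widehat\tau_{r'}|$ is a sum over ordered pairs.

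## 3 Construction

**Positive sets.** Given $v_1,\dots,v_n\in\mathbb R^d$, put $q=d+1$. Call a $q$-element set $I$ *positive* if $0\in\operatorname{conv}\{s_iv_i:i\in I\}$. If the coordinates of $v_i$ include $1,\phi_1(X_i),\dots,\phi_B(X_i)$, then twice the convex coefficients are exact balancing weights on $I$. It therefore suffices to find $R$ disjoint positive sets and give the other units weight zero.

**Marking.** Independently mark unit $i$ with probability $\min\{\pi(X_i),1-\pi(X_i)\}$ divided by the conditional probability of the treatment it received. Each unit is marked with overall probability $\kappa$. Given all covariates and marks, the signs of the marked units are independent and uniform. Marking is only a proof device, so the analyst need not know $\pi$.

**Random removal.** We repeatedly remove a uniformly chosen positive set from the remaining units. Each removal biases the remaining signs, and a bias can reduce the number of positive sets exponentially in $d$. Halfspace depth alone bounds the exponent linearly in the bias, which is too weak to iterate. Lemma A.2 shows that, up to a sampling term, the exponent is *quadratic* in the bias. Its proof applies overlap weights (Li et al., 2018) to the sequential propensity scores of the biased law.

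## 4 Analysis

### 4.1 Arbitrary Basis

We begin with the geometric result. It assumes nothing about the vectors. Proofs of all the numbered results are in the appendices.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $v_1,\dots,v_n\in\mathbb R^d$, let $s_1,\dots,s_n$ be independent uniform signs, and put $\rho=n/(d+1)$. With probability at least $1-e^{-\sqrt{n(d+1)}}$, there are at least*
$$\rho-C\rho^{5/6}$$
*pairwise disjoint positive sets.*

For vectors in general position, at most $\rho$ disjoint subsets of any sizes can contain the origin in their convex hulls. The leading term is therefore optimal for every such configuration. By conditioning, the theorem also covers samples from every distribution symmetric about the origin. Marking transfers it to observational data.

**Corollary 4.2.** *Let $\rho=\kappa n/(B+2)$. For any basis, with probability at least $1-2e^{-\sqrt{\kappa n(B+2)}/2}$, an exactly balanced pair exists for every $R\le\rho-(C+1)\rho^{5/6}$.*

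The other requirements of the program do not reduce this capacity to first order.

**Theorem 4.3.** *Fix $\gamma<\kappa$. There are constants $R_0,C_\gamma$, depending only on $\gamma$ and the law of $(X,A)$, such that the following holds. Suppose that $R=o(n)$ and $\max(R,R_0)\,B\le\gamma n$. For any sequence of bases, with probability tending to one, there is an exactly balanced pair $(S,w)$ with $S$ equitable and*
$$\sum_{i\in S_r}w_i^2\le C_\gamma\frac Rn\qquad\text{for every }r. \tag{3}$$

By Cauchy–Schwarz, the sum in (3) is at least $4/|S_r|\sim4R/n$. These weights are thus within a constant factor of the most stable ones possible.

### 4.2 Polynomial Basis

Let $T=T(X)$ be a real score with a continuous distribution, such that $\pi(X)$ is a function of $T$. In a trial with constant $\pi$, any continuous covariate will do. More generally, such a score exists whenever $X$ is atomless, since one can take a Borel injection into $\mathbb R$. Define
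$$Z_R(p)=\sum_{h=0}^Rp^h(1-p)^{R-h},\qquad c_R(p)=2p(1-p)\frac{Z_{R-1}(p)}{Z_R(p)},\qquad \kappa_R=\mathbb E\,c_R(\pi(X)).$$

**Theorem 4.4.** *Let $\phi_j=T^j$ for $j\le B$, and suppose that $B\to\infty$ and $RB/n\to\gamma$.*

1. *For fixed $R$, the probability that an exactly balanced pair exists tends to one if $\gamma<\kappa_R$, and to zero if $\gamma>\kappa_R$.*
2. *For any sequence $R$, this probability tends to zero if $\gamma>\kappa$.*
3. *For any partition chosen from the covariates alone, the probability that exact balancing weights exist tends to zero if $\gamma>\kappa_1=2\,\mathbb E[\pi(X)\{1-\pi(X)\}]$.*

Theorems 4.3 and 4.4 identify $\kappa$ as the sharp threshold over all bases when $R,B\to\infty$. Up to the factor two, $\kappa_1$ and $\kappa$ are the masses of the target populations for overlap weights (Li et al., 2018) and matching weights (Li & Greene, 2013). For this basis, choosing the subgroups raises the capacity from the first to the second.

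In a 1:1 trial, $\kappa_R=R/(R+1)$, so $R$ subgroups need about $(R+1)B$ units. In particular, the loss term in Theorem 4.1 cannot be dropped.

### 4.3 Error Over the Feasible Set

Consider the null model
$$Y^1=Y^0=g(X)+\epsilon,\qquad \epsilon\sim N(0,\sigma^2)\text{ independent of }(X,A),\quad\sigma>0. \tag{4}$$
Every subgroup has effect zero, however it is selected. Writing $\varphi_\sigma$ for the noise density, put
$$\kappa(t)=2\,\mathbb E\int\min\{\pi(X)\varphi_\sigma(u+t),\,(1-\pi(X))\varphi_\sigma(u)\}\,du .$$
This function is even, positive and continuous, and $\kappa(0)=\kappa$. Hence every $\gamma<\kappa$ satisfies $\gamma<\kappa(t)$ for some $t>0$.

**Theorem 4.5.** *Assume (4), and fix $t>0$ and $\gamma<\kappa(t)$. Then Theorem 4.3 holds, with constants that may also depend on $t/\sigma$, and with the additional conclusion*
$$\widehat\tau_r=(-1)^r\,t\qquad\text{for every }r.$$

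Under the hypotheses of this theorem, three consequences follow.

**Uniform bounds.** For $g=0$ and $\delta=0$, the high-probability bound in Theorem 4.1 of DBC has order $\sigma(\sum_iw_i^2)^{1/2}$. It is valid when $(S,w)$ is chosen independently of the noise. The discussion in DBC further asserts that it holds uniformly over feasible pairs. At our pair the bound is $O(R/\sqrt n)$ and the error is $t$. The uniform assertion therefore fails for every basis when $R=o(\sqrt n)$.

**The correct order.** If $g$ lies in the span of $1,\phi_1,\dots,\phi_B$, Cauchy–Schwarz gives, for all exactly balanced pairs,
$$\sum_r\frac{\widehat\tau_r^{\,2}}{\sum_{i\in S_r}w_i^2}\le\sum_i\epsilon_i^2=(\sigma^2+o_{\mathbb P}(1))\,n .$$
Our pair makes the left side at least $t^2n/C_\gamma$. This elementary bound is thus optimal up to a constant, even close to the limit of feasibility.

**The optimizer.** Suppose that $R\ge2$, $\lambda=o(n)$ and (2) holds. Our pair is feasible and has objective at least $(R^2-1)t-\lambda C_\gamma R^2/n$. With probability tending to one, every global maximizer therefore reports $\widehat D_{\rm sep}\ge(1-o(1))(R^2-1)t$, although the true separation is zero.

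## 5 Numerical Illustration

Table 1 evaluates the thresholds for constant propensity scores. The gain from choosing the subgroups is largest when the arms are equal.

| $\pi$ | $\kappa_1$ | $\kappa_2$ | $\kappa_5$ | $\kappa$ |
|---|---|---|---|---|
| 0.5 | 0.500 | 0.667 | 0.833 | 1.000 |
| 0.3 | 0.420 | 0.532 | 0.595 | 0.600 |
| 0.1 | 0.180 | 0.198 | 0.200 | 0.200 |

Table 1: Critical values of $RB/n$, computed from the formulas in Section 4.2.

In a 1:1 trial, $\kappa(t)=2\Phi(-t/(2\sigma))$. Theorem 4.5 then allows any $t<2\sigma\Phi^{-1}(1-\gamma/2)$. This limit is about $3.29\sigma$, $1.35\sigma$ and $0.25\sigma$ at $\gamma=0.1$, $0.5$ and $0.9$, respectively.

## 6 Limitations

The threshold over all bases is sharp as $R\to\infty$. For fixed $R$ we determine it only for the polynomial basis, and we do not know whether that basis is the worst. We do not claim that the exponent $5/6$ is optimal. Our infeasibility results concern exact balance. Our feasibility results prove existence and do not give an efficient algorithm. Finally, Theorem 4.5 uses the freedom to choose each unit's membership separately. It does not apply to restricted membership rules or to effects evaluated on fresh data.

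## Appendix A: The Packing Theorem

We may assume *general position*, meaning that any $d$ of the vectors are linearly independent. To see this, approximate an arbitrary configuration by such configurations. The conclusions of Theorem 4.1 and Lemma A.4 specify a set of sign vectors and, for each, a family of positive sets. There are finitely many possible specifications, so one occurs along a subsequence. Positivity passes to the limit.

In general position, each $q$-set has a unique linear dependence up to scale, and none of its coefficients is zero. The set is therefore positive with probability $2^{-d}$.

### A.1 Counting Positive Sets

For $m$ signed vectors $x_i=s_iv_i$ and weights $\omega_i\ge0$, define
$$G(\omega)=\sum_{I\text{ positive}}\ \prod_{i\in I}\omega_i,\qquad D(\omega)=\min_{y\ne0}\sum_{i:\langle y,x_i\rangle>0}\omega_i,\qquad M(u)=\frac{2(u/2)^q}{q!}.$$
The upper bound below is due to Wagner & Welzl (2001). The lower bound is a weak form of a bound of Wagner (2003). We include a derivation of the weighted versions.

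**Lemma A.1.** $M(2D(\omega))\le G(\omega)\le M(\sum_i\omega_i)$.

*Proof.* We use the following facts (McMullen, 1970; Ziegler, 1995, Chapter 8). A simple $e$-dimensional polytope with $f$ facets has $\sum_{j=0}^eh_j$ vertices, where
$$0\le h_j=h_{e-j}\le\binom{f-e-1+j}{j}.$$
For $j\le e/2$, the last inequality is an equality if every $j$ facets meet.

Assume $\omega\ne0$. For large $\ell$, replace $x_i$ by $\lceil\ell\omega_i\rceil$ nearby copies in general position. Call the resulting $n'$ points $x'_1,\dots,x'_{n'}$. If the copies are close enough, a $q$-set of them is positive exactly when it comes from $q$ distinct originals forming a positive set. Indeed, the signs of a dependence are stable, and at most $d$ originals lie in a common open halfspace. Hence the number $N'$ of positive sets satisfies $N'/\ell^q\to G(\omega)$. By compactness of the sphere, we can also ensure that every open halfspace bounded by a hyperplane through $0$ contains at least $b=\lceil\ell D(\omega)\rceil$ copies.

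Consider
$$P=\Big\{\alpha\in\mathbb R_{\ge0}^{n'}:\ \sum_i\alpha_i=1,\ \sum_i\alpha_ix'_i=0\Big\}.$$
Its vertices correspond to the positive sets, and each has exactly $q$ nonzero coordinates. If $P$ is nonempty, it is therefore simple, of dimension $e=n'-q$, with at most $n'$ facets. Thus
$$N'\le2\sum_{j\le e/2}\binom{d+j}{j}=2\binom{\lfloor e/2\rfloor+q}{q}.$$

For the lower bound, suppose that $D(\omega)>0$, so that $b\ge2$ for large $\ell$. After deleting any $b-1$ copies, the origin is still in the convex hull. Hence any $b-1$ of the constraints $\alpha_i\ge0$ are tight at a common vertex. By simplicity, all $n'$ constraints define distinct facets, and any $b-1$ facets meet. A hyperplane through $0$ and $d-1$ copies shows that $2b\le e+2$, so $b-2<e/2$. Therefore
$$N'\ge2\sum_{j\le b-2}\binom{d+j}{j}=2\binom{b+d-1}{q}.$$
Divide both bounds by $\ell^q$ and let $\ell\to\infty$. ∎

The next lemma is the main estimate. Conditioning on a bad event and applying the entropy chain rule follows Marton (1986). Controlling the remainder by a Rademacher width is in the spirit of Augeri (2021).

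**Lemma A.2.** *There is an absolute constant $K\ge4$ such that, for $m\ge q$ vectors with independent uniform signs and all $x\ge0$, the number $N$ of positive sets satisfies*
$$\mathbb P\Big\{N<M(m)\Big(1-K\sqrt{\frac qm}-\frac{2x}m\Big)_+^q\Big\}\le e^{-x}.$$

*Proof.* Define the convex function $\Delta(z)=\max_{y\ne0}|\sum_iz_i\operatorname{sgn}\langle y,v_i\rangle|$. Homogeneous halfspaces have VC dimension $d$. The standard chaining bound (Vershynin, 2018, Section 8.3) gives $\mathbb E\Delta(\zeta)\le C_0\sqrt{dm}$ for independent uniform signs $\zeta_i$, where $C_0$ is absolute.

*Step 1: a deterministic inequality.* Fix $s$ and $\omega\in[0,2]^m$, and let $s\omega$ be their coordinatewise product. Fewer than $d$ vectors lie on any hyperplane through $0$, so
$$2D(\omega)\ge\sum_i\omega_i-2d-\Delta(s\omega).$$
Cauchy–Schwarz gives $G(\omega)^2\le N\,G(\omega^2)$. For $\omega\neq0$, Lemma A.1 then yields
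$$N\ge M(m)\Big(\frac{4D(\omega)^2}{m\sum_i\omega_i^2}\Big)^q .$$
Apply $a^2/b\ge2a-b$ with $a=2D(\omega)/m$ and $b=\sum_i\omega_i^2/m$. We obtain
$$N\ge M(m)\Big(1-\frac{\sum_i(\omega_i-1)^2+2\Delta(s\omega)+4d}{m}\Big)_+^q, \tag{5}$$
which also holds trivially at $\omega=0$.

*Step 2: choosing the weights.* Set $K=4C_0+4$, and suppose that the event $E$ in the lemma has probability greater than $e^{-x}$. Let $Q$ be the uniform law on $E$, and put
$$\mu_i=\mathbb E_Q(s_i\mid s_1,\dots,s_{i-1}),\qquad\omega_i=1-\mu_is_i\in[0,2].$$
By Pinsker's inequality and the chain rule for relative entropy,
$$\mathbb E_Q\sum_i(\omega_i-1)^2=\mathbb E_Q\sum_i\mu_i^2\le2\log\frac1{\mathbb P(E)}<2x .$$

Under $Q$, the variables $s_i\omega_i=s_i-\mu_i$ are martingale differences with values in $[-2,2]$. Replace them one at a time, from last to first, by independent variables $2\zeta_i$. No replacement decreases the expectation of $\Delta$, because a convex function on $[-2,2]$ lies below its chord. Hence $\mathbb E_Q\Delta(s\omega)\le2C_0\sqrt{dm}$.

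Some $s\in E$ therefore makes the numerator in (5) at most $2x+K\sqrt{qm}$. For this $s$, (5) contradicts the definition of $E$. ∎

### A.2 Random Removal

Run random removal on $n=\rho q$ vectors. After $k$ removals, $qr_k$ vectors remain, where $r_k=\rho-k$. Let $N_k$ count the positive sets among them. Put
$$z(r)=K\rho^{5/2}r^{-3},\qquad C=(12K)^{1/3}.$$

**Proposition A.3.** *With probability at least $1-e^{-\sqrt{nq}}$, for every integer $k\ge0$ with $r_k\ge C\rho^{5/6}$, the process reaches step $k$ and*
$$N_k\ge M(qr_k)\,(1-6z(r_k))^q>0 .$$

*Proof.* We may assume that this range of $k$ is nonempty. Throughout it, $r_k\ge1$ and $z(r_k)\le1/12$. Define
$$\xi_k=4z(r_k)+24z(r_k)^2,\qquad\psi(r)=r\{2z(r)+12z(r)^2\}-\tfrac K2\sqrt r,\qquad x_k=q\,\psi(r_k).$$
Then
$$\xi_k\le6z(r_k)\le\tfrac12,\qquad\xi_k=\frac K{\sqrt{r_k}}+\frac{2x_k}{qr_k},\qquad x_0\ge2q\sqrt\rho=2\sqrt{nq}. \tag{6}$$
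The function $-\psi'(r)=4z(r)+60z(r)^2+K/(4\sqrt r)$ is decreasing. For consecutive indices in the range, it follows that
$$x_{k+1}-x_k\ge q(\xi_k+\xi_k^2)\ge-q\log(1-\xi_k). \tag{7}$$

Call step $k$ *good* if $N_k\ge M(qr_k)(1-\xi_k)^q$. We bound the probability that $k$ is the first bad step by a change of measure of the kind used for planted models (Achlioptas & Coja-Oghlan, 2008).

Fix disjoint $q$-sets $I_0,\dots,I_{k-1}$. Given $s$, the probability of selecting this sequence through good steps is at most
$$\prod_{j<k}\frac{\mathbb 1\{I_j\text{ positive}\}}{M(qr_j)(1-\xi_j)^q}.$$
Under uniform signs, the events that the $I_j$ are positive are independent, each with probability $2^{-d}$. They are also independent of the signs outside $\bigcup_jI_j$. By Lemma A.2 and (6), those remaining signs make step $k$ bad with probability at most $e^{-x_k}$.

Now sum over the $\prod_{j<k}\binom{qr_j}{q}$ sequences, and use $2^{-d}\binom mq\le M(m)$ and (7). This gives
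$$\mathbb P(k\text{ is the first bad step})\le e^{-x_k}\prod_{j<k}(1-\xi_j)^{-q}\le e^{-x_0}.$$
There are at most $n\le e^{\sqrt{nq}}$ steps, so a union bound finishes the proof. ∎

The proposition provides at least $\rho-C\rho^{5/6}$ successful removals. This proves Theorem 4.1.

### A.3 Composition of the Removed Sets

**Lemma A.4.** *For every $\eta\in(0,1)$ there is an integer $L$ with the following property. Take any $Lq$ vectors in $\mathbb R^{q-1}$, fixed labels $F_i\in\{0,1\}$, and independent uniform signs. With probability $1-o(1)$ as $q\to\infty$, uniformly over the vectors and labels, there are at least $(1-\eta)L$ disjoint positive sets. In each of them, the proportion of every cell $(s,F)$ is within $\eta$ of its proportion among all $Lq$ units.*

*Proof.* Let $\theta=\eta^2/2$. Choose $L$ so that $\eta L\ge CL^{5/6}$ and $1-6K/(\eta^3\sqrt L)\ge e^{-\theta^2}$. Consider the steps $k<(1-\eta)L$, at which $r_k>\eta L$. By Proposition A.3, with probability $1-o(1)$ they all satisfy $N_k\ge M(qr_k)e^{-\theta^2q}$.

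Condition on the signs and on a history for which this inequality holds at step $k$. Fix a cell. Let $\beta_k$ be its proportion among the remaining units, and let $\beta_k+e_k$ be its proportion in the next removed set. Apply the upper bound of Lemma A.1 with weight $e^u$ on the cell and weight $1$ elsewhere. Together with Hoeffding's lemma, this gives, for all real $u$,
$$\mathbb E\,e^{uqe_k}\le e^{\theta^2q}\,e^{-uq\beta_k}(1-\beta_k+\beta_ke^u)^q\le e^{\theta^2q+qu^2/8}.$$
Taking $u=\pm4\theta$ yields $\mathbb P(|e_k|>\theta)\le2e^{-\theta^2q}$. Thus, with probability $1-o(1)$, we have $|e_k|\le\theta$ for all these steps and all four cells.

Since $\beta_{k+1}=\beta_k-e_k/r_{k+1}$, we get $|\beta_k-\beta_0|\le\theta/\eta$. Hence $|\beta_k+e_k-\beta_0|\le\theta/\eta+\theta\le\eta$. ∎

## Appendix B: Feasible Solutions

### B.1 Proof of Corollary 4.2

The claim is vacuous if $\rho<64$. Otherwise, put $q=B+2$ and $n'=\lceil(1-\rho^{-1/6})\kappa n\rceil$, so that $\kappa n/2\le n'\le\kappa n$. By Chernoff's bound, fewer than $n'$ units are marked with probability at most $e^{-q\rho^{2/3}/2}$.

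Condition on the covariates and marks. Apply Theorem 4.1 to $v_i=(1,\phi_1(X_i),\dots,\phi_B(X_i))$ for the first $n'$ marked units. It gives at least $\rho-(C+1)\rho^{5/6}$ disjoint positive sets, except with probability $e^{-\sqrt{n'q}}$. Each of the two failure probabilities is at most $e^{-\sqrt{\kappa nq}/2}$. ∎

### B.2 Proof of Theorems 4.3 and 4.5

We use the following form of Kashin's theorem (Kashin, 1977; Garnaev & Gluskin, 1984). Fix $c>0$, and let $\Gamma$ be a $j\times m$ matrix of independent standard normal entries with $j\ge cm$. With probability tending to one as $m\to\infty$, every $z\in\ker\Gamma$ satisfies
$$\|z\|_2\le C(c)\,\|z\|_1/\sqrt m. \tag{8}$$

**Marking.** Split the indices into two halves. For Theorem 4.3, set $U_i=0$ and $\kappa_*=\kappa$. For Theorem 4.5, set $U_i=Y_i-tA_i$ in the first half and $U_i=Y_i+tA_i$ in the second, and let $\kappa_*=\kappa(t)$.

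Mark the units as in Section 3, using the propensity score given $(X_i,U_i)$. Under (4), in the first half, the conditional densities of $(U,A)=(u,1)$ and $(u,0)$ given $X$ are $\pi(X)\varphi_\sigma(u+t-g(X))$ and $(1-\pi(X))\varphi_\sigma(u-g(X))$. In the second half, $t$ is replaced by $-t$. So each unit is marked with probability $\kappa_*$. Given all the pairs $(X_i,U_i)$ and all marks, the marked signs are independent and uniform.

**Constants.** Let $p_{af}=\mathbb P(A=a,F=f)$. In either half, let $\beta_{af}$ be the same probability conditional on being marked. Then $\kappa_*\beta_{af}\le p_{af}$. Fix $\gamma_1\in(\gamma,\kappa_*)$, and choose $\eta>0$ so small that
$$1+2\alpha:=(1-\eta)\kappa_*/\gamma_1>1,\qquad\gamma_1(\beta_{af}+2\eta)<p_{af}\ \text{ whenever }p_{af}>0. \tag{9}$$
Take $L$ from Lemma A.4, and set
$$R_0=\lceil(2L+1)/\alpha\rceil,\quad R_*=\max(R,R_0),\quad q=\lfloor\gamma_1n/R_*\rfloor,\quad j=q-B-3.$$
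Then $q\to\infty$, and eventually $j\ge(1-\gamma/\gamma_1)q/2$. Draw $\Gamma_i\sim N(0,I_j)$ independently of each other and of everything else, and put
$$v_i=(1,\phi_1(X_i),\dots,\phi_B(X_i),U_i,\Gamma_i)\in\mathbb R^{q-1}.$$

**Packing.** In each half, divide the marked units, in index order, into blocks of size $Lq$ and a remainder. Call a block *successful* if three conditions hold:

- the conclusion of Lemma A.4 holds;
- its cell proportions are within $\eta$ of the $\beta_{af}$;
- the matrix whose columns are its vectors $\Gamma_i$ satisfies (8).

Given the marks, each block is successful with probability $1-o(1)$, uniformly over blocks. By Markov's inequality, the fraction of unsuccessful blocks is $o_{\mathbb P}(1)$. With probability tending to one, each half therefore supplies at least
$$(1-o_{\mathbb P}(1))(1-\eta)\frac{\kappa_*n}{2q}-L\ \ge\ (1+\alpha)\frac{R_*}2-L\ \ge\ \frac{R+1}2$$
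disjoint positive sets from successful blocks. Assign one set to each subgroup, using the first half for even $r$ and the second half for odd $r$. Use twice the convex coefficients as weights, and give all other units weight zero.

**Verification.** The first $B+1$ coordinates give exact balance. For Theorem 4.5, the coordinate $U$ gives $\widehat\tau_r=(-1)^rt$, because $\sum_{i\in S_r}s_iw_iA_i=1$.

For each selected set, the vector $(s_iw_i)$, extended by zeros to its block, lies in the kernel of that block's Gaussian matrix and has $\ell_1$ norm two. By (8), $\sum_{i\in S_r}w_i^2=O(1/q)=O(R/n)$, which is (3).

Finally, each selected set contains at most $q(\beta_{af}+2\eta)$ units from cell $(a,f)$, and cells with $p_{af}=0$ are empty. By (9) and $n/R\to\infty$, with probability tending to one every such count is at most $\lfloor n_{af}/R\rfloor$. The zero-weight units can therefore be distributed, cell by cell, to make the partition equitable. ∎

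## Appendix C: Proof of Theorem 4.4

**Reduction to a word.** The scores $T_i$ are almost surely distinct. List the treatments in increasing order of $T_i$.

A subgroup admits exact balancing weights if and only if it contains an alternating subsequence of length $B+2$. This is the classical description of Radon partitions on the moment curve. On $B+2$ points, the divided-difference coefficients $1/\prod_{k\ne i}(T_i-T_k)$ alternate in sign and annihilate every polynomial of degree at most $B$. Their absolute values, normalized, give the weights. Conversely, if the subgroup has at most $B$ sign changes, some polynomial of degree at most $B$ has sign $s_i$ at each of its points. That polynomial cannot be balanced.

Let $\Lambda_R$ be the largest total length of $R$ disjoint alternating subsequences. Feasibility requires $\Lambda_R\ge R(B+2)$.

For fixed $R$, the lengths can be nearly equalized. Cut an optimal family into pieces along consecutive blocks of $\ell=\lceil\sqrt n\rceil$ positions. In each block, reassign the $R$ pieces so that longer pieces go to subgroups with smaller running totals. The totals then always differ by at most $\ell$. Restoring alternation costs at most one letter per join. Thus all $R$ subsequences can be given length at least $\Lambda_R/R-O(\sqrt n)$. Part 1 follows once we show that $\Lambda_R/n\to\kappa_R$ in probability.

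**Constant propensity.** Suppose that the letters are i.i.d. Bernoulli$(p)$, with $0<p<1$. While reading the word, let $h$ count the subsequences that next require a $0$. A retained $1$ raises $h$ by one, and a retained $0$ lowers it by one. A selection of letters splits into $R$ alternating subsequences exactly when this walk stays in $\{0,\dots,R\}$ for some starting state.

From a given state, it is optimal to retain every letter that can be retained. Indeed, let $V_i(h)$ be the optimal number retained from position $i$ onward, and assume inductively that $|V_{i+1}(h+1)-V_{i+1}(h)|\le1$. If letter $i$ is $1$, then $V_i(h)=1+V_{i+1}(h+1)$ for $h<R$, and $V_i(R)=V_{i+1}(R)$. This preserves the inequality. The letter $0$ is symmetric.

The resulting chain has stationary law $\nu_h=p^h(1-p)^{R-h}/Z_R(p)$. Upward and downward moves have the same long-run frequency. By the ergodic theorem, applied to each of the finitely many starting states,
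$$\Lambda_R/n\to2p(1-\nu_R)=c_R(p).$$

**General propensity.** Approximate $\mathbb P(A=1\mid T)$ within $\eta$ in $L^1$ by a function $p(T)\in(0,1)$ that is constant on each of $J$ intervals. Couple the two words, given the covariates, so that they differ in at most $(\eta+o_{\mathbb P}(1))n$ places.

Changing one letter changes $\Lambda_R$ by at most two, since one can delete that letter and a neighbor in its subsequence. Cutting and rejoining shows that $\Lambda_R$ is within $JR$ of the sum of its values on the $J$ intervals. For fixed $R$, we conclude that
$$\big|\Lambda_R/n-\mathbb E\,c_R(p(T))\big|\le2\eta+o_{\mathbb P}(1).$$
The function $c_R$ is continuous on $[0,1]$. Letting $\eta\to0$ proves part 1.

For part 2, note that $R=o(n)$ because $B\to\infty$. An interval containing $m_0$ zeros and $m_1$ ones contributes at most $2\min(m_0,m_1)+R$ to $\Lambda_R$. The same approximation gives $\Lambda_R\le(\kappa+o_{\mathbb P}(1))n$, which rules out $\gamma>\kappa$.

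For part 3, condition on the covariates, which fixes the partition. In the approximating word, the letters within each subgroup and interval are i.i.d. If there are $m\ge1$ of them, their number of runs has mean $1+2p(1-p)(m-1)$ and variance $O(m)$. These counts are independent across subgroups and intervals. The total number of runs over all subgroups is therefore
$$n\,\mathbb E[2p(T)\{1-p(T)\}]+O(JR)+o_{\mathbb P}(n).$$
Changing a letter changes this total by at most two, so for the original word it is $(\kappa_1+o_{\mathbb P}(1))n$. Exact balance requires at least $R(B+2)$ runs in total, which rules out $\gamma>\kappa_1$. ∎
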